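\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\rank}{rank}

\title{Sharp width thresholds for the loss landscape\\ of hybrid FEM-PINN methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid FEM-PINN methods solve an evolution equation $U_t+AU=f$ with $N$ finite element functions in time and a neural network in space. The $M$ neurons of the last hidden layer form a reduced basis, which has to be found by nonconvex optimization. We determine how large $M$ must be for this problem to have no bad local minima when the basis functions can be varied freely. For self-adjoint parabolic equations with data of separation rank $q$, the threshold is of order $q\log^2N$. Above it, and in any space dimension, every second-order stationary point of the Galerkin or collocation loss matches the time-discrete solution up to a prescribed power of $1/N$. Below it, the heat equation can have local minima with error of order one. General low-rank theory gives only the threshold $N$. If the data lie in the domain of $A^s$ with $s>1$, every second-order stationary point has error $O(\exp(-c\sqrt{M/q}))$ uniformly in the mesh, whereas uniform convergence fails for every $s<1$. For convection--diffusion, a polylogarithmic width times a P\'eclet-type factor suffices. For pure convection the threshold is of order $N$. The lower bounds hold for networks of any depth.
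\end{abstract}

\section{Introduction}
Time-dependent partial differential equations (PDEs) describe diffusion, transport and many other processes. Physics-informed neural networks (PINNs) \cite{raissi} solve them by minimizing a residual, which avoids a spatial mesh. In practice their accuracy is often limited by the optimizer \cite{krishna,wang}.

Feng, Shangguan, Tang and Wan \cite{feng} proposed the hybrid form $\sum_i\omega_i(x;\theta)\phi_i(t)$, where the $\phi_i$ are finite element functions and the $\omega_i$ are the outputs of one network. Since the output layer is linear, this is the same as
\begin{equation}\label{eq:ansatz}
u(x,t)=\sum_{m=1}^M a_m(t)\,w_m(x),
\end{equation}
where $w_1,\dots,w_M$ are the neurons of the last hidden layer and the $a_m$ are arbitrary finite element functions. One motivation in \cite{feng} is that the network learns a reduced spatial basis. The analysis there concerns a global minimizer, and the optimization error is set aside because the loss is nonconvex. Collocation, $hp$ elements and convection-dominated problems are left open. In this paper we ask when local optimization is certain to find a good reduced basis.

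\subsection{Related work}
Three lines of research are relevant to this question.

\paragraph{Space--time separated solvers:}
Gu and Ng \cite{gu} combined Legendre polynomials in time with networks in space, and separable PINNs \cite{cho} use a network for each factor. Boiveau et al.\ \cite{boiveau} minimize a parabolic residual by greedy rank-one corrections. The convergence results in \cite{feng,gu,boiveau} assume that the nonconvex problems involved are solved globally. Experiments in \cite{rowan} suggest that PINN losses may have few bad local minima.

\paragraph{Landscapes of low-rank problems:}
For a smooth convex function of a factorized matrix, a rank-deficient second-order stationary point is a global minimizer \cite{burer,journee,ha}. For \eqref{eq:ansatz} this settles the case $M>N$. General guarantees at smaller rank depend on the condition number $\varkappa$ of the convex objective. Uschmajew and Vandereycken \cite{uv} treat quadratic objectives close to an isometry. Ha, Liu and Barber \cite{ha} and Zhang \cite{zhang} allow any $\varkappa$, but need $M$ of order $\varkappa^2r$ to compete with rank $r$. Zhang shows that $\varkappa^2$ cannot be avoided in general.

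For the heat equation, $\varkappa\gtrsim N$ in every Hilbert tensor norm. To see this, compare the four products of a slow or fast function of time with a low or high eigenfunction. These results therefore do not improve on $M>N$, and we know of no earlier result that does. Our Lemma \ref{lem:second} is a version of \cite[Theorem 1]{ha}.

\paragraph{Singular value decay:}
Solutions of Sylvester equations with low-rank data have rapidly decaying singular values \cite{penzl,grasedyck,bt}. Root-exponential rates hold for unbounded operators \cite{ddgs}. These results show that a good reduced basis exists. They do not say which basis an optimizer finds. Lemma \ref{lem:lowrank} adapts a standard tool of this area, piecewise polynomial approximation on a geometric partition, to least-squares problems.

\subsection{Our contribution}
Let $q$ be the number of space--time products in the data.
\begin{itemize}
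\item For self-adjoint parabolic equations, every second-order stationary point has relative error at most $\epsilon$ once $M\ge Cq\log N\log(N/\epsilon)$. This covers Galerkin and oversampled collocation losses, and a version holds on arbitrary $hp$ meshes (Theorem \ref{thm:sa}(a)). The order $q\log^2N$ is sharp (Theorem \ref{thm:heat}).
\item For data in the domain of $A^s$ with $s>1$, all such points converge root-exponentially in $M$, uniformly in $N$ (Theorem \ref{thm:sa}(b)). The exponent $s=1$ is critical (Theorem \ref{thm:heat}).
\item A polylogarithmic width also suffices for convection--diffusion (Theorem \ref{thm:sector}). For pure convection, bad local minima persist up to $M$ of order $N$ (Theorem \ref{thm:conv}).
\end{itemize}
The main idea is that a stationary point solves the problem restricted to its own basis. The restricted problem keeps enough parabolic structure to have a numerically low-rank solution, with constants that do not depend on the basis. So at least one of the $M$ basis functions is almost unused. It can be exchanged for a better one unless the loss is already almost minimal.

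Our results concern linear equations with time-independent coefficients. The upper bounds let the $w_m$ vary freely in a linear space, and Section \ref{sec:training} states what this implies for actual networks. They do not exclude bad minima caused by narrow earlier layers. The lower bounds need no assumption on the earlier layers.

Section \ref{sec:prelim} defines the loss. Section \ref{sec:method} contains the error estimates, and Section \ref{sec:examples} the examples that show their sharpness. Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{The hybrid FEM-PINN loss}
Let $H$ be a real separable Hilbert space and $A:S\to H$ a closed linear operator with domain $S\subset H$. We consider
\[
U_t+AU=f\quad\text{on }(0,1),\qquad U(0)=u_0\in S .
\]
The model case is $H=L^2(\Omega)$, $A=-\Delta$ and $S=H^2(\Omega)\cap H_0^1(\Omega)$ on a smooth bounded domain $\Omega\subset\R^d$. We write $\|\cdot\|$ for the norms of $H$, $L^2(0,1)$, $L^2(0,1;H)$ and $\R^J\otimes H$, and $|\cdot|$ for the Euclidean norm.

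Let $\widehat V\subset H^1(0,1)$ be a finite element space of dimension $N+1$ that contains the constants, and let $V=\{v\in\widehat V:v(0)=0\}$. As in the analysis of \cite{feng}, the initial and boundary conditions are built in. The approximation is $\varphi(t)u_0+u$, where $u\in V\otimes S$ and $\varphi\in\widehat V$ is fixed with $\varphi(0)=1$.

The residual is tested in time by a linear map $\ell$ with values in $\R^J$. With $Kv=\ell(v')$ and $Bv=\ell(v)$, the loss is
\begin{equation}\label{eq:loss}
\cL(u)=\|Lu-F\|^2,\qquad L=K\otimes I+B\otimes A,
\end{equation}
where $F=\ell(f)-\ell(\varphi')\otimes u_0-\ell(\varphi)\otimes Au_0\in\R^J\otimes H$.

The rank of a tensor is the least number of products that sum to it. We put
\[
\varepsilon_q(F)=\min\{\|F-G\|:\rank G\le q\}.
\]
If $f$ is a sum of $q_0$ products, then $\rank F\le q_0+2$. In general $\varepsilon_{2r}(F)^2\le\inf_{\rank u\le r}\cL(u)$, because $L$ at most doubles the rank.

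\subsection{Galerkin and collocation projections}
\begin{definition}
The scheme $(V,\ell)$ is \emph{admissible} with constant $\beta\ge1$ if there is an orthogonal projection $\Pi$ of $L^2(0,1)$, equal to the identity on $V$, such that
\[
\beta^{-1}\|\Pi g\|\le|\ell(g)|\le\beta\|\Pi g\|\quad(g\in V+\partial_tV),\qquad
\|v\|\le\beta\|\Pi v'\|\quad(v\in V).
\]
\end{definition}

\begin{lemma}\label{lem:schemes}
The following schemes are admissible on every mesh.
\begin{itemize}
\item[(G)] Galerkin projection. Here $\widehat V$ consists of all continuous piecewise polynomials of degree $p$, and $\ell(g)=((g,\psi_j))_{j=0}^N$ for a basis of $\widehat V$ whose Gram matrix has spectrum in $[\beta_0^{-2},\beta_0^2]$. One can take $\beta=\max\{\beta_0,2+\sqrt{p+9}\}$.
\item[(C)] Collocation projection. Here $\widehat V$ consists of piecewise polynomials of degree at most $p$ and any smoothness, and $\ell(g)=(\sqrt{\omega_j}\,g(s_j))_j$ for the composite Gauss rule $(s_j,\omega_j)$ with at least $p+1$ points per element. One can take $\beta=1$.
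\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:schemes}.
\end{proof}

On quasi-uniform meshes with fixed degree and a fixed quadrature rule, the nodal test functions and equal collocation weights of \cite{feng} are also admissible, after the loss is multiplied by a constant. The constant $\beta$ is then independent of $N$.

From now on the scheme is admissible, and $c,C>0$ depend only on $\beta$. We fix $\Lambda\ge\max\{2,N\}$ such that
\[
\|v'\|\le\Lambda\|v\|\qquad(v\in V).
\]
On quasi-uniform meshes with fixed degree, $\Lambda$ can be taken of order $N$. On a general mesh it can be taken of order $p^2/h_{\min}$.

Expansion in an orthonormal basis of $H$ gives
\begin{equation}\label{eq:equiv}
\beta^{-1}\|\Pi u_t+Au\|\le\|Lu\|\le\beta\|\Pi u_t+Au\|\qquad(u\in V\otimes S).
\end{equation}
Since $\|\Pi v'+\lambda v\|^2=\|\Pi v'\|^2+\lambda v(1)^2+\lambda^2\|v\|^2$, we also have
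\begin{equation}\label{eq:stab}
c\,|(K+\lambda B)v|\le\|\Pi v'\|+(1+\lambda)\|v\|\le C\,|(K+\lambda B)v|\qquad(v\in V,\ \lambda\ge0).
\end{equation}
In the model case, $\|Lu\|$ therefore controls the norm of $u$ in $L^2(0,1;H^2(\Omega))$.

\subsection{Stationary points}
Learning the basis in \eqref{eq:ansatz} means minimizing the quartic function
\[
\cJ(a,w)=\cL\Big(\sum_{m=1}^Ma_m\otimes w_m\Big),\qquad(a,w)\in V^M\times S^M .
\]
We call $u=\sum_m a_m\otimes w_m$ a \emph{second-order stationary point of width $M$} if $\nabla\cJ(a,w)=0$ and $\nabla^2\cJ(a,w)\succeq0$. Every local minimizer has this property.

We compare $u$ with the \emph{time-discrete solution} $u_N$, which minimizes $\cL$ on all of $V\otimes S$. In the settings of Section \ref{sec:estimates}, $L$ is bounded below, so $u_N$ exists and is unique. By orthogonality,
\[
\cL(u)-\cL(u_N)=\|L(u-u_N)\|^2 .
\]
This quantity contains both the error of truncating to $M$ basis functions and the optimization error.

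\section{Methodology}\label{sec:method}

\subsection{Second-order conditions}
Fix a Hilbert norm on $V$, and one on $S$ that is equivalent to the graph norm. Let $\tn{\cdot}$ be the resulting tensor norm, $\|L\|$ the corresponding operator norm, and $\sigma_1(u)\ge\sigma_2(u)\ge\cdots$ the singular values of $u$. Define
\[
\gamma(u)=\sup\big\{|\langle Lu-F,L(x\otimes y)\rangle|:\|x\|_V=\|y\|_S=1\big\}.
\]
For $\xi,\zeta\in\R^M$ write $w_\xi=\sum_m\xi_mw_m$ and $a_\zeta=\sum_m\zeta_ma_m$.

\begin{lemma}[cf.\ {\cite[Theorem 1]{ha}}]\label{lem:second}
If $\nabla^2\cJ(a,w)\succeq-\tau^2I$, then for all $\xi,\zeta\in\R^M$,
\begin{equation}\label{eq:robust}
2|\xi\cdot\zeta|\,\gamma(u)\le\big(4\|L\|^2\|w_\xi\|_S^2+\tau^2|\xi|^2\big)^{1/2}\big(4\|L\|^2\|a_\zeta\|_V^2+\tau^2|\zeta|^2\big)^{1/2}.
\end{equation}
In particular, a second-order stationary point of width $M$ satisfies $\gamma(u)\le2\|L\|^2\sigma_M(u)$.
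\end{lemma}
\begin{proof}
Let $x,y$ be unit vectors and $t>0$. The second derivative of $\cJ$ in the direction $\delta a_m=t\xi_mx$, $\delta w_m=t^{-1}\zeta_my$ is
\[
2\|L(t\,x\otimes w_\xi+t^{-1}a_\zeta\otimes y)\|^2+4(\xi\cdot\zeta)\langle Lu-F,L(x\otimes y)\rangle .
\]
It is at least $-\tau^2(t^2|\xi|^2+t^{-2}|\zeta|^2)$. Choosing the sign of $x$ and taking the supremum gives
\[
4|\xi\cdot\zeta|\gamma(u)\le t^2\big(4\|L\|^2\|w_\xi\|_S^2+\tau^2|\xi|^2\big)+t^{-2}\big(4\|L\|^2\|a_\zeta\|_V^2+\tau^2|\zeta|^2\big).
\]
The infimum over $t$ yields \eqref{eq:robust}.

Now let $\tau=0$. If $\sigma_M(u)=0$, then one of the families $(a_m)$, $(w_m)$ is linearly dependent. Taking $\xi=\zeta$ to be the coefficients of a dependence gives $\gamma(u)=0$. Otherwise let $x_M,y_M$ be the $M$th singular vectors of $u$, and take $\xi_m=(a_m,x_M)_V$ and $\zeta_m=(w_m,y_M)_S$. Then $\xi\cdot\zeta=\|w_\xi\|_S=\|a_\zeta\|_V=\sigma_M(u)$, and the claim follows.
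\end{proof}

\subsection{Low-rank structure of least-squares problems}
The next lemma will bound $\sigma_M(u)$. Its hypothesis is preserved when $X$ is replaced by any subspace, so it applies to the unknown basis of a stationary point.

\begin{lemma}\label{lem:lowrank}
Let $X,Y,Z$ be Hilbert spaces, all real or all complex, with $\dim X<\infty$. Let $P,Q:X\to Y$ be linear, and let $D$ be self-adjoint on $Z$ with $\|D\|\le R$, where $R\ge2$. Assume that for some $\kappa\ge1$ and every $s$ in the spectrum of $D$, the map $T(s)=P+sQ$ is injective and
\begin{equation}\label{eq:pencil}
(1+|s|)\|Qx\|\le\kappa\|T(s)x\|\qquad(x\in X).
\end{equation}
Put $\cT=P\otimes I+Q\otimes D$. If $z\in X\otimes Z$ and $\rank(\cT^*\cT z)\le r$, then for every integer $n\ge0$ there is $\tilde z\in X\otimes Z$ with
\[
\rank\tilde z\le C\kappa rn\log R,\qquad\|\cT(z-\tilde z)\|\le6\cdot2^{-n}\|\cT z\|,
\]
where $C$ is an absolute constant.
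\end{lemma}
\begin{proof}
Cut $[-R,R]$ at the points $\pm((1+\frac1{8\kappa})^i-1)$, $i\ge0$. This gives at most $C\kappa\log R$ disjoint intervals. Consider one that contains a spectral point $s_0$, and put $\varrho=(1+|s_0|)/\kappa$. On this interval, $|s-s_0|\le\varrho/8$.

Write $T(s_0)=OG$ with $O$ isometric and $G$ positive definite, and put $E=QG^{-1}$. By \eqref{eq:pencil}, $\|E\|\le1/\varrho$. For $s=s_0+\zeta$ in the interval we have $T(s)=(O+\zeta E)G$, and hence
\[
(T(s)^*T(s))^{-1}=G^{-1}\Phi(\zeta)G^{-1},\qquad
\Phi(\zeta)=\big[I+\zeta(O^*E+E^*O)+\zeta^2E^*E\big]^{-1}.
\]
By the Neumann series, $\Phi$ is holomorphic for complex $|\zeta|\le\varrho/4$, with norm at most $16/7$. Let $\Phi_n$ be the sum of the first $n$ terms of its Taylor series. Cauchy's estimates give $\|\Phi-\Phi_n\|\le\frac{32}7\,2^{-n}$ for $|\zeta|\le\varrho/8$.

On each such interval define $\Psi(s)=G^{-1}\Phi_n(s-s_0)G^{-1}$. On the spectrum of $D$ we then have
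\[
\big\|T(s)\big[(T(s)^*T(s))^{-1}-\Psi(s)\big]T(s)^*\big\|\le\big(\tfrac98\big)^2\tfrac{32}7\,2^{-n}\le6\cdot2^{-n}.
\]
The function $\Psi$ is a sum of at most $C\kappa n\log R$ terms $\chi_k(s)\Psi_k$, with $\chi_k$ scalar and $\Psi_k$ a constant operator on $X$. Put $\tilde z=\sum_k(\Psi_k\otimes\chi_k(D))\,\cT^*\cT z$. Each summand has rank at most $r$. The error bound follows from the last display and the spectral theorem for $D$.
\end{proof}

\subsection{Error estimates for stationary points}\label{sec:estimates}

\subsubsection{Self-adjoint parabolic equations}
For self-adjoint $A\ge0$ we write $\|F\|_s=\|(1+A)^sF\|$, where functions of $A$ act on the factor $H$.

\begin{theorem}\label{thm:sa}
Let $A$ be self-adjoint and nonnegative with domain $S$. Let $u$ be any second-order stationary point of width $M$, and let $q\ge1$ be an integer.
\begin{itemize}
\item[(a)] For every $F$,
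\[
\|L(u-u_N)\|\le C\Lambda^{5/2}\Big(\varepsilon_q(F)+e^{-cM/(q\log\Lambda)}\|F\|\Big).
\]
\item[(b)] If $\|F\|_s<\infty$ for some $s\in(1,2]$, then
\[
\|L(u-u_N)\|^2\le C\|F\|_1\Big(\varepsilon_q\big((1+A)F\big)+e^{-c(s-1)\sqrt{M/q}}\,\|F\|_s\Big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

The constants do not depend on $A$, and so they do not depend on the domain or on the dimension $d$. If $\rank F\le q$ and $\Lambda$ is of order $N$, part (a) gives $\|L(u-u_N)\|\le\epsilon\|F\|$ for $0<\epsilon<1$ as soon as
\begin{equation}\label{eq:threshold}
M\gtrsim q\log N\,\log(N/\epsilon).
\end{equation}
If $f$ is analytic in $t$ on $[0,1]$, then $\varepsilon_q(F)$ decays geometrically in $q$ for the schemes (G) and (C). In that case $M\gtrsim\log^3N$ gives an error below any fixed power of $1/N$. Part (b) contains no mesh parameter. When using it, one should take $\varphi\equiv1$ so that $F$ stays bounded under refinement.

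\subsubsection{Convection--diffusion equations and spatial subspaces}
We now drop self-adjointness and do not require $S$ to be dense. We assume that for some $\kappa\ge1$,
\begin{equation}\label{eq:sector}
\|w\|^2+|\operatorname{Im}(Aw,w)|\le\kappa\operatorname{Re}(Aw,w)\qquad(w\in S+\ii S).
\end{equation}
For example, let $A=-\epsilon\Delta+b\cdot\nabla$ with $\operatorname{div}b=0$ and Dirichlet conditions, and let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$. Then \eqref{eq:sector} holds with
\[
\kappa=1+\frac1{\epsilon\lambda_1}+\frac{\|b\|_\infty}{\epsilon\sqrt{\lambda_1}},
\]
where the last term is the P\'eclet number. Condition \eqref{eq:sector} passes to every subspace of $S$.

\begin{theorem}\label{thm:sector}
Assume \eqref{eq:sector}, and assume that the quadratic form $v\mapsto Kv\cdot Bv$ on $V$ has rank at most two. Suppose that either $J\le N+1$ or $A$ is symmetric on $S$. Then every second-order stationary point $u$ of width $M$ satisfies, for every integer $q\ge1$,
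\[
\|L(u-u_N)\|\le C(\kappa\Lambda)^5\Big(\varepsilon_q(F)+e^{-cM/(\kappa q\log\Lambda)}\|F\|\Big).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

The rank assumption is a discrete integration by parts. We have $Kv\cdot Bv=\frac12v(1)^2$ for scheme (C), and for scheme (G) with an orthonormal test basis. The assumption also holds for the scheme analyzed in \cite{feng}, which uses the hat functions $\phi_j$ of a uniform mesh:
\begin{equation}\label{eq:hat}
\ell(g)=\big(h^{-1/2}(g,\phi_j)\big)_{j=0}^N,\qquad h=1/N .
\end{equation}
In terms of nodal values, the rows $1\le j\le N-1$ of this scheme are
\begin{equation}\label{eq:rows}
(Kv)_j=h^{-1/2}\,\frac{v_{j+1}-v_{j-1}}2,\qquad(Bv)_j=h^{1/2}\,\frac{v_{j-1}+4v_j+v_{j+1}}6 .
\end{equation}
Their products telescope, and adding the two end rows gives $Kv\cdot Bv=\frac14v_N(v_N+v_{N-1})$. Both Galerkin schemes have $J=N+1$.

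\subsection{Consequences for training}\label{sec:training}
The argument tolerates inexact stationarity. As a result, local descent needs no good initial guess. We have not tried to optimize the exponents.

\begin{corollary}\label{cor:descent}
Take the setting of Theorem \ref{thm:sa}(a), with $\kappa=1$, or that of Theorem \ref{thm:sector}. Let $\|F\|=1$, $\Gamma=\kappa\Lambda$ and $0<\tau\le1$, and let $\delta$ be the expression in large brackets in the theorem. Start from any point with $\cJ\le4$. The descent method of Appendix \ref{app:training}, which uses gradient steps, negative-curvature steps and rebalancing of the factors, stops after at most $C\Gamma^8\tau^{-6}$ steps. Its output satisfies $\|L(u-u_N)\|\le C\Gamma^6(\sqrt\delta+\tau)$.
\end{corollary}

In the architecture of \cite{feng} the basis functions are $w_m=\nu\tanh(z_m)$. Here $\nu$ enforces the boundary condition, and $z_m$ ranges over the span of the constants and the neurons of the preceding layer. Assume that $z\mapsto\nu z$ maps $C^2(\overline\Omega)$ continuously onto a dense subspace of $S$. For the Laplacian this holds with $\nu=1$ on a torus and with $\nu=1-|x|^2$ on the unit ball. We describe a growing preceding layer by finite-dimensional spaces $Z_1\subset Z_2\subset\cdots$ whose union is dense in $C^2(\overline\Omega)$.

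\begin{corollary}\label{cor:network}
Take the setting of Theorem \ref{thm:sa} or \ref{thm:sector}. Let $\mathcal K\subset V^M\times C^2(\overline\Omega)^M$ be compact and $\epsilon>0$. For all sufficiently large $n$, every second-order stationary point of $(a,z)\mapsto\cJ(a,\nu\tanh z)$ on $V^M\times Z_n^M$ that lies in $\mathcal K$ satisfies the estimates of that theorem, with $\epsilon$ added to the right-hand side.
\end{corollary}

Both corollaries are proved in Appendix \ref{app:training}.

\begin{remark}
Suppose that the layer producing the $w_m$ is linear, as is usual in separable networks. Then no limit is needed. Theorem \ref{thm:sector} applies to every local minimizer of the finite network, with $S$ equal to $\nu$ times the span of the preceding layer at that minimizer. In this case $u_N$ is the best solution available from that whole layer.
\end{remark}

\section{Examples with bad local minima}\label{sec:examples}
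In this section the spatial domain is $\R/2\pi\mathbb Z$, the scheme is \eqref{eq:hat}, and $u_0=0$. The map $\ell$ is a bijection from $\widehat V$ to $\R^{N+1}$. So every $F$ equals $\ell(f)$ for a source $f\in\widehat V\otimes H$ of the same rank and comparable norm.

\begin{definition}
A tensor $u^\circ\in V\otimes S$ of rank $M$ is a \emph{trap of width $M$} if there is $\eta>0$ such that
\[
\cL(u)\ge\cL(u^\circ)+\tfrac12\|L(u-u^\circ)\|^2
\]
whenever $\rank u\le M$ and $\|L(u-u^\circ)\|\le\eta$.
\end{definition}

Every factorization of a trap with $M$ terms is a local minimizer of $\cJ$. Moreover, consider a network of any depth whose last hidden layer has $M$ neurons and whose output is close enough to $u^\circ$. Along a continuous path of nonincreasing loss it cannot reach $\|L(u-u^\circ)\|=\eta$, so its loss never falls below $\cL(u^\circ)$.

\subsection{Convection equation}
\begin{theorem}\label{thm:conv}
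Let $A=\partial_x$. For all sufficiently large $N$ and every even $M$ with $2\le M\le N/100$, there is $F$ with $\rank F\le5$ and $\|F\|\le2$ that has the following property. There is a trap of width $M$ with loss at least $1/2$, although a function of rank one has loss at most $CN^{-2}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

If $M>N$, then $\sigma_M(u)=0$, and Lemma \ref{lem:second} shows that every second-order stationary point is a global minimizer. The threshold for convection is therefore of order $N$.

This gives one rigorous reason for time marching, whose justification is raised as a question in \cite{feng}. Segments with fewer than $M$ temporal unknowns have no traps. For convection a restriction of this order is needed in the worst case. For diffusion, \eqref{eq:threshold} allows $\exp(c\sqrt{M/q})$ unknowns per segment.

\subsection{Heat equation}
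\begin{theorem}\label{thm:heat}
Let $A=-\partial_x^2$, $0\le s<1$ and $\alpha=(1-s)/8$. Let $N$ be sufficiently large in terms of $s$, and let the integers $q$ and $M$ satisfy
\[
5\le q\le N^\alpha,\qquad1\le M\le\frac{\alpha^2}{120}\,q\log^2N .
\]
Then there is $F$ with $\rank F\le q$ and $\|F\|_s\le2$ that has the following property. There is a trap of width $M$ with loss at least $1/2$, although a function of rank one has loss at most $N^{-2\alpha}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Together with \eqref{eq:threshold}, this identifies the threshold as $q\log^2N$ for $5\le q\le N^{1/8}$. Fixing $M$ and $q$ and letting $N\to\infty$ shows that no bound tending to zero in $M$ uniformly in $N$, as in Theorem \ref{thm:sa}(b), can hold for $s<1$.

In both examples a single neuron would approximate the solution well. The trap spends all $M$ neurons on a tiny, rapidly varying part of it.

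\section{Conclusion}\label{sec:conclusion}
We have determined the width at which the reduced basis of a hybrid FEM-PINN method can be learned by local optimization. It is of order $q\log^2N$ for diffusion and of order $N$ for convection. For sufficiently regular parabolic data it does not depend on the mesh. These are worst-case asymptotic statements, and we do not claim that the traps are reached from typical initializations.

Some questions remain open. Nonlinear equations such as Allen--Cahn need a replacement for Lemma \ref{lem:lowrank}. Corollary \ref{cor:network} gives no rate in the width of the preceding layer, and we have not treated the sampling error in space. The critical regularity $s=1$ and the optimal joint dependence on $\kappa$ and $N$ are also undetermined.

\appendix

\section{Proof of Lemma \ref{lem:schemes}}\label{app:schemes}
For (C), take $\Pi=I$. The quadrature is exact for $g^2$ when $g\in V+\partial_tV$, and $\|v\|\le\|v'\|$ on $V$.

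For (G), let $\Pi$ be the projection onto $\widehat V$. The bounds on $|\ell(g)|$ follow from those on the Gram matrix. Let $v\in V$ and $b=\|\Pi v'\|$, and let $\bar v$ be the elementwise projection of $v$ onto polynomials of degree $p-1$. Testing $v'$ with $\int_t^1\bar v\in\widehat V$ gives $\|\bar v\|^2\le b\|\bar v\|$, so $\|\bar v\|\le b$.

Fix a node $t_i$. Let $\psi=v$ on $[0,t_i]$. On each later element let $\psi$ be $\pm v(t_i)$ times the Legendre polynomial of degree $p$, with signs that make $\psi$ continuous. Then
\[
\tfrac12v(t_i)^2=(v',\psi)\le b\,(\|v\|+|v(t_i)|),\qquad\text{so}\qquad v(t_i)^2\le4b\|v\|+4b^2 .
\]
On the element $I_i=(t_{i-1},t_i)$ of length $h_i$, the function $v-\bar v$ is a multiple of that Legendre polynomial, and $|\bar v(t_i^-)|\le p\,h_i^{-1/2}\|\bar v\|_{I_i}$. Hence
\[
\|v-\bar v\|_{I_i}^2=\frac{h_i\,(v(t_i)-\bar v(t_i^-))^2}{2p+1}\le h_iv(t_i)^2+p\|\bar v\|_{I_i}^2 .
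\]
Summing over the elements gives $\|v\|^2\le(p+5)b^2+4b\|v\|$, and so $\|v\|\le(2+\sqrt{p+9})\,b$. \qed

\section{Proofs of Theorems \ref{thm:sa} and \ref{thm:sector}}\label{app:upper}
For any $u\in V\otimes S$, put $e=u-u_N$. The tensor $e$ has rank at most $N$, and $Lu_N-F$ is orthogonal to the range of $L$. The singular value decomposition of $e$ therefore gives
\begin{equation}\label{eq:basic}
\|Le\|^2=\langle Lu-F,Le\rangle\le\gamma(u)\sum_k\sigma_k(e)\le\sqrt N\,\gamma(u)\,\tn e .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sa}]
We use the norms $\|v\|_V=\|\Pi v'\|$ and $\|w\|_S=\|(1+A)w\|$. By \eqref{eq:stab}, the inverse inequality and the spectral theorem,
\begin{equation}\label{eq:cond1}
\|Lz\|\le C\tn z,\qquad\tn z\le C\Lambda\|Lz\|,\qquad\tn{(1+A)^{-1}z}\le C\|Lz\|\qquad(z\in V\otimes S).
\end{equation}
For a subspace $X\subset V$, let $\cS_XG$ be the minimizer of $\|Lz-G\|$ over $z\in X\otimes S$. The operator $\cS_X$ is obtained by substituting $A$ for $\lambda$ in the pseudoinverse of $(K+\lambda B)|_X$. It is linear, it commutes with bounded functions of $A$, and $\|L\cS_XG\|\le\|G\|$. Stationarity with respect to $w$ means that
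\[
u=\cS_XF,\qquad X=\operatorname{span}\{a_1,\dots,a_M\}.
\]
We now bound the singular values of $\cS_XF$ for an arbitrary subspace $X$.

\paragraph{The restricted problem:}
Let $\rank G\le q$ and $R\ge2$. Split $G=G^{\rm lo}+G^{\rm hi}$ according to the spectral subspaces of $A$ for $[0,R]$ and $(R,\infty)$. Both parts have rank at most $q$.

On the low subspace, apply Lemma \ref{lem:lowrank} with $P=K|_X$, $Q=B|_X$, $D=A$ and $z=\cS_XG^{\rm lo}$. Condition \eqref{eq:pencil} holds with $\kappa=C$, by \eqref{eq:stab}. The normal equation is $\cT^*\cT z=\cT^*G^{\rm lo}$, and its right-hand side has rank at most $2q$. We obtain $\tilde z$ with
\begin{equation}\label{eq:low}
\rank\tilde z\le Cqn\log R,\qquad\|L(\cS_XG^{\rm lo}-\tilde z)\|\le6\cdot2^{-n}\|G\| .
\end{equation}

If $R=\Lambda$, the same conclusion holds for $G^{\rm hi}$. To see this, take $P=B|_X$, $Q=\Lambda^{-1}K|_X$ and $D=\Lambda A^{-1}$ on the high subspace, so that $L=\cT A$ there. The spectrum of $D$ lies in $[0,1]$. For $s\in[0,1]$, the inverse inequality and \eqref{eq:stab} give $|Qv|\le C\|v\|\le C|(P+sQ)v|$. So the lemma applies to $A\cS_XG^{\rm hi}$, and we multiply its approximant by $A^{-1}$.

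\paragraph{Part (a):}
Let $G$ be a best rank-$q$ approximation of $F$, so that $\|G\|\le\|F\|$. Take $R=\Lambda$ and add the low and high approximants. This gives $\tilde u$ of rank at most $C_0qn\log\Lambda$, with $C_0$ depending only on $\beta$, such that
\[
\|L(\cS_XF-\tilde u)\|\le\varepsilon_q(F)+12\cdot2^{-n}\|F\| .
\]
Choose $n=\lfloor M/(2C_0q\log\Lambda)\rfloor$. Then $\rank\tilde u<M$, and \eqref{eq:cond1} gives
\begin{equation}\label{eq:sigma1}
\sigma_M(\cS_XF)\le C\Lambda\delta,\qquad\delta=\varepsilon_q(F)+e^{-cM/(q\log\Lambda)}\|F\| .
\end{equation}
By Lemma \ref{lem:second}, $\gamma(u)\le C\Lambda\delta$. By \eqref{eq:basic} and \eqref{eq:cond1}, $\|Le\|\le C\Lambda^{3/2}\gamma(u)$. This proves (a).

\paragraph{Part (b):}
Put $\widehat F=(1+A)F$, and let $G$ be a best rank-$q$ approximation of $\widehat F$. Take $R=2^n$ with $n\ge1$. Then
\[
\|\widehat F-G^{\rm lo}\|\le\varepsilon_q(\widehat F)+R^{1-s}\|F\|_s .
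\]
Let $\tilde z$ be as in \eqref{eq:low}, and put $\tilde u=(1+A)^{-1}\tilde z$. Its rank is at most $C_0qn^2$, after enlarging $C_0$ if necessary. Since $\cS_XF=(1+A)^{-1}\cS_X\widehat F$, the third inequality in \eqref{eq:cond1} gives
\[
\tn{\cS_XF-\tilde u}\le C\big(\varepsilon_q(\widehat F)+2^{-(s-1)n}\|F\|_s\big).
\]
The same inequality gives $\tn{\cS_XF}\le C\|F\|_1$, so the last display also holds for $n=0$ with $\tilde u=0$.

Choose $n=\lfloor\sqrt{M/(2C_0q)}\rfloor$, and let $\delta'$ be the expression in large brackets in (b). For every $X$, the tensor $\cS_XF$ is then within $C\delta'$ of a tensor of rank at most $M/2$, in the norm $\tn{\cdot}$. We use this twice.

First, for the stationary point,
\[
\tfrac M2\,\sigma_M(u)^2\le\sum_{k>M/2}\sigma_k(u)^2\le C\delta'^2 .
\]
Lemma \ref{lem:second} then gives $\gamma(u)\le C\delta'/\sqrt M$.

Second, take $X=V$, and let $\tilde u_N$ be the singular value decomposition of $u_N$ truncated at rank $\lfloor M/2\rfloor$. Then $\tn{u_N-\tilde u_N}\le C\delta'$ and $\tn{\tilde u_N}\le C\|F\|_1$.

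Stationarity gives $\langle Lu-F,Lu\rangle=0$ and $\|Le\|\le\|Lu-F\|\le\|F\|$. Therefore
\begin{align*}
\|Le\|^2=-\langle Lu-F,Lu_N\rangle
&=-\langle Lu-F,L\tilde u_N\rangle-\langle Le,L(u_N-\tilde u_N)\rangle\\
&\le\sqrt M\,\gamma(u)\,\tn{\tilde u_N}+C\delta'\|F\|\le C\delta'\|F\|_1 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sector}]
Here we use the norms $\|v\|_V=|Bv|$ and $\|w\|_S=\|Aw\|$. By \eqref{eq:sector}, $\|w\|\le\kappa\|w\|_S$. For $z\in V\otimes S$,
\[
(\Pi z_t+Az,z)=\tfrac12\|z(1)\|^2+(Az,z)\ge\kappa^{-1}\|z\|^2 .
\]
Together with \eqref{eq:equiv} and $\|(K\otimes I)z\|\le C\Lambda\|z\|$, this yields
\begin{equation}\label{eq:cond2}
\|z\|\le C\kappa\|Lz\|,\qquad\tn z\le C\kappa\Lambda\|Lz\|,\qquad\|Lz\|\le C\kappa\Lambda\tn z .
\end{equation}
For complex $w$ with $\|w\|=1$ and real $s$, condition \eqref{eq:sector} also gives
\begin{equation}\label{eq:resolvent}
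1+|s|\le\kappa\operatorname{Re}(Aw,w)+|\operatorname{Im}(Aw,w)+s|\le2\kappa\|(A+\ii s)w\| .
\end{equation}

This time we use stationarity with respect to $a$. It says that $u$ minimizes $\cL$ on $V\otimes W$, where $W=\operatorname{span}\{w_1,\dots,w_M\}$. The next two steps hold for the minimizer over $V\otimes W$ with any finite-dimensional $W\subset S$.

\paragraph{The normal operator:}
Restrict $A$ to $W$ and $L$ to $V\otimes W$, and let $E:W\to H$ be the inclusion. Since $B^*B=I$,
\[
L^*L=K^*K\otimes E^*E+K^*B\otimes E^*A+B^*K\otimes A^*E+I\otimes A^*A .
\]
Write $B^*K=\Sigma+R_0$ with $\Sigma$ skew-symmetric and $R_0$ symmetric. By assumption, $\rank R_0\le2$.

Complexify all spaces. For a self-adjoint operator $D$ on $V$, put $\cT=I\otimes A+D\otimes\ii E$. Then
\[
\cT^*\cT=D^2\otimes E^*E+\ii D\otimes(A^*E-E^*A)+I\otimes A^*A .
\]
If $A$ is symmetric, then $A^*E=E^*A$, and we take $D=(K^*K)^{1/2}$. Otherwise $J\le N+1$, and we take $D=-\ii\Sigma$. In this case
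\[
K^*K-D^2=K^*(I-BB^*)K+\Sigma^*R_0+R_0(\Sigma+R_0)
\]
has rank at most $5$, since $I-BB^*$ has rank $J-N\le1$. In both cases $\|D\|\le C\Lambda$, and
\[
L^*L-\cT^*\cT=(K^*K-D^2)\otimes E^*E+R_0\otimes(E^*A+A^*E).
\]
This difference maps every tensor to one of rank at most $7$.

\paragraph{The restricted problem:}
Let $G$ be a best rank-$q$ approximation of $F$, and let $z$ minimize $\|Lz-G\|$ on $V\otimes W$. Then $\|L(u-z)\|\le\varepsilon_q(F)$ and $\|Lz\|\le\|F\|$. Since $L^*Lz=L^*G$ has rank at most $2q$, the tensor $\cT^*\cT z$ has rank at most $2q+7$.

Apply Lemma \ref{lem:lowrank} with the two tensor factors interchanged, taking $X=W$, $P=A$ and $Q=\ii E$. Condition \eqref{eq:pencil} is \eqref{eq:resolvent}. We obtain $\tilde z$ of rank at most $C\kappa qn\log\Lambda$ with $\|\cT(z-\tilde z)\|\le6\cdot2^{-n}\|\cT z\|$.

By \eqref{eq:resolvent}, $\|Aw\|\le3\kappa\|(A+\ii s)w\|$. Diagonalizing $D$ gives $\tn y\le3\kappa\|\cT y\|$ for every $y$. By \eqref{eq:cond2},
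\[
\|\cT z\|\le\tn z+C\Lambda\|z\|\le C\kappa\Lambda\|F\| .
\]
Hence $\tn{u-\tilde z}\le C\kappa^2\Lambda\,(\varepsilon_q(F)+2^{-n}\|F\|)$. Complexification does not change singular values. Choosing the largest $n$ for which the rank bound is at most $M/2$, we get
\begin{equation}\label{eq:sigma2}
\sigma_M(u)\le C\kappa^2\Lambda\delta,\qquad\delta=\varepsilon_q(F)+e^{-cM/(\kappa q\log\Lambda)}\|F\| .
\end{equation}

\paragraph{Total error:}
Lemma \ref{lem:second}, \eqref{eq:basic} and \eqref{eq:cond2} give
\[
\|Le\|\le C\kappa\Lambda^{3/2}\gamma(u)\le C\kappa^3\Lambda^{7/2}\sigma_M(u)\le C(\kappa\Lambda)^5\delta .\qedhere
\]
\end{proof}

\section{Proofs of Corollaries \ref{cor:descent} and \ref{cor:network}}\label{app:training}
\begin{proof}[Proof of Corollary \ref{cor:descent}]
We use the norms from the proof of the relevant theorem. In both settings,
\[
\|L\|\le C\Gamma,\qquad\tn z\le C\Gamma\|Lz\|,\qquad\|L(u-u_N)\|\le C\Gamma^{3/2}\gamma(u)
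\]
for all $z$ and $u$.

\paragraph{The method:}
It follows a standard pattern \cite{curtis}. Before each step, rebalance the factors by setting $a_m=\sqrt{\sigma_m}\,x_m$ and $w_m=\sqrt{\sigma_m}\,y_m$, where $u=\sum_m\sigma_mx_m\otimes y_m$ is the singular value decomposition. This does not change $u$. While $\cJ\le4$, it gives
\[
\|(a,w)\|^2\le2\sqrt N\,\tn u\le C\Gamma^2 .
\]
Within distance one of such a point, the second and third derivatives of $\cJ$ are bounded by $\Theta=C\Gamma^4\ge1$.

If $\|\nabla\cJ\|>\tau^3$, move a distance $\tau^3/\Theta$ against the gradient. Otherwise, if some unit direction has second derivative below $-\tau^2$, move a distance $\tau^2/\Theta$ along it, with the sign that makes the first derivative nonpositive. Otherwise stop. By Taylor's formula each step lowers $\cJ$ by at least $\tau^6/(3\Theta^2)$. This bounds the number of steps.

\paragraph{The final point:}
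Let $\mu$ be the minimum of $\min\{\|a_\zeta\|_V,\|w_\zeta\|_S\}$ over unit vectors $\zeta\in\R^M$. Taking $\xi=\zeta$ to be a minimizer in \eqref{eq:robust} gives $\gamma(u)\le C\Gamma^3(\mu+\tau)$. It remains to show that $\mu\le C\Gamma(\sqrt\delta+\tau)$, and we may assume $\mu>\tau$.

In the setting of Theorem \ref{thm:sa}, let $\hat u=\cS_XF$ with $X=\operatorname{span}\{a_m\}$. Then $u-\hat u=\sum_ma_m\otimes y_m$ for some $y\in S^M$ with $\|y\|\le\tn{u-\hat u}/\mu$. Therefore
\[
2\|L(u-\hat u)\|^2=\langle\nabla_w\cJ,y\rangle\le\tau^2\,\tn{u-\hat u},
\]
so $\tn{u-\hat u}\le C\Gamma^2\tau^2$. With \eqref{eq:sigma1} we conclude that
\[
\mu^2\le\sigma_M(u)\le\sigma_M(\hat u)+\tn{u-\hat u}\le C\Gamma^2(\delta+\tau^2).
\]
In the setting of Theorem \ref{thm:sector}, interchange $a$ and $w$, and use \eqref{eq:sigma2} for the restricted minimizer.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:network}]
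Suppose that the claim fails for arbitrarily large $n$. By compactness, a sequence of offending points converges to some $(a,z)\in\mathcal K$, at which the estimate fails by at least $\epsilon$.

The network loss is smooth on $V^M\times C^2(\overline\Omega)^M$. By continuity, at $(a,z)$ its first derivative vanishes and its second derivative is nonnegative on each space $V^M\times Z_n^M$. By density this holds in all directions.

The derivative of $z\mapsto\nu\tanh z$ is multiplication by $\nu\cosh^{-2}z$, which has dense range in $S$. The chain rule first gives $\nabla\cJ=0$ at $(a,\nu\tanh z)$, and then gives $\nabla^2\cJ\succeq0$ there. This contradicts the theorem.
\end{proof}

\section{Proofs of Theorems \ref{thm:conv} and \ref{thm:heat}}\label{app:lower}
Throughout, $N$ is large. Fix a smooth function $g$ with compact support in $(2/3,1)$ and $\|g'\|=1$. Let $v_*\in V$ be its interpolant, and let $e_0$ be the constant function of norm one, so that $Ae_0=0$.

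We will construct $u^\circ$ with zero spatial mean that vanishes for $t\ge2/3$, and take
\begin{equation}\label{eq:data}
F=Kv_*\otimes e_0+Lu^\circ .
\end{equation}
Then $\cL(u^\circ)=|Kv_*|^2\to1$ as $N\to\infty$. The rank-one function $v_*\otimes e_0$ has loss $\|Lu^\circ\|^2$.

Define $\vartheta(y)=Kv_*\cdot Ky$ for $y\in V$, and put $\tilde g=\sum_jh^{-1}(v_*',\phi_j)\phi_j$. The nodal values of $\tilde g$ are central difference quotients of $g$. So $\tilde g$ is supported in $(2/3,1)$, and $\tilde g'=g''+O(h)$ uniformly. Moreover,
\begin{equation}\label{eq:theta}
\vartheta(y)=(y',\tilde g)=-(y,\tilde g').
\end{equation}

\begin{lemma}\label{lem:trap}
Let $H_1\subset S$ be an $M$-dimensional subspace that is orthogonal to $e_0$ and reduces $A$. Assume that $L$ is injective on $V\otimes H_1$. Let $u^\circ\in V\otimes H_1$ vanish for $t\ge2/3$, and suppose that for some $\rho>0$,
\[
\|(\vartheta\otimes I)y\|\le\rho\|Ly\|\quad(y\in V\otimes H_1),\qquad\sigma_M\big((K\otimes I)u^\circ\big)\ge4\rho,
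\]
where the singular value is taken in $\R^{N+1}\otimes H$. Then $u^\circ$ is a trap of width $M$ for the data \eqref{eq:data}.
\end{lemma}
\begin{proof}
Let $\rank u\le M$. Write $u-u^\circ=v\otimes e_0+y+y_2$, with $y\in V\otimes H_1$ and with $y_2$ spatially orthogonal to $e_0$ and $H_1$. Then
\[
\cL(u)-\cL(u^\circ)=\|L(u-u^\circ)\|^2-2\vartheta(v),\qquad\|L(u-u^\circ)\|^2\ge|Kv|^2+\|Ly\|^2 .
\]
Regard tensors as linear maps from $H$ to $V$. If $\|Ly\|$ is small enough, then $|K(u^\circ+y)\xi|\ge2\rho\|\xi\|$ for all $\xi\in H_1$. So the restriction of $u$ to $H_1$ already has rank $M$.

It follows that $v=ue_0=(u^\circ+y)\xi$ for some $\xi\in H_1$, and that $2\rho\|\xi\|\le|Kv|$. By \eqref{eq:theta}, $\vartheta(u^\circ\xi)=0$. Hence
\[
2|\vartheta(v)|\le2\rho\|Ly\|\,\|\xi\|\le\|Ly\|\,|Kv|\le\tfrac12\|L(u-u^\circ)\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
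Choose $M/2$ multiples of $50$ in $[N/2,N]$, and let $\mathcal M$ consist of these integers and their negatives. Let $H_1$ be the space of real functions in the span of $e_k=e^{\ii kx}/\sqrt{2\pi}$, $k\in\mathcal M$. We compute in this complex basis, in which $L$ acts on mode $k$ by $T_k=K+\ii kB$.

\paragraph{Stability:}
Let $y$ be a complex element of $V$, and put $\mu=kh$ and $r=6h^{1/2}T_ky$. Row $0$ of the scheme and the rows \eqref{eq:rows} read
\[
(3+\ii\mu)y_1=r_0,\qquad(3+\ii\mu)y_{j+1}+4\ii\mu y_j-(3-\ii\mu)y_{j-1}=r_j .
\]
The characteristic roots are $(-2\ii\mu\pm\sqrt{9-3\mu^2})/(3+\ii\mu)$. Since $|\mu|\le1$, they have modulus one and are at distance at least one from each other. Therefore $\max_j|y_j|\le C\sum_j|r_j|\le C|T_ky|$. In particular, $\|y\|\le C|T_ky|$.

Let $\psi\in\widehat V$ interpolate $g''$. Then
\[
\ii k(y,\psi)=(y'+\ii ky,\psi)+(y,\psi'),
\]
and both terms on the right are bounded by $C|T_ky|$. Since $\|\tilde g'-\psi\|\le Ch$ and $|k|\ge N/2$, formula \eqref{eq:theta} gives $|\vartheta(y)|\le CN^{-1}|T_ky|$. So we can take $\rho=C/N$.

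\paragraph{Discrete waves:}
The function $\theta\mapsto3\sin\theta/(2+\cos\theta)$ increases from $0$ to $3/2$ on $[0,\pi/2]$, with derivative at most one. For $k\in\mathcal M$ define $\theta_k\in[-\pi/2,\pi/2]$ by
\[
kh=\frac{3\sin\theta_k}{2+\cos\theta_k}.
\]
Then $|\theta_k|\ge1/2$, and the $\theta_k$ are separated by at least $50h$.

Put $n=\lfloor N/2\rfloor$. Let $y^k$ have nodal values $e^{-\ii\theta_kj}$ for $1\le j\le n$ and zero at all other nodes. Set
\[
u^\circ=c_N\sum_{k\in\mathcal M}y^k\otimes e_k,
\]
with $c_N>0$ chosen below. This function is real. By \eqref{eq:rows}, $T_ky^k$ vanishes outside the rows $0,1,n,n+1$, where its entries are $O(h^{-1/2})$. Thus $\rank F\le5$ and
\[
\|Lu^\circ\|\le Cc_N\sqrt{MN}\le Cc_NN .
\]

\paragraph{The smallest singular value:}
For $2\le j\le n-1$,
\[
(Ky^k)_j=-\ii h^{-1/2}\sin\theta_k\,e^{-\ii\theta_kj}.
\]
We use Ingham's weighting argument \cite{ingham}. Put $m=\lfloor N/5\rfloor$. Form the Gram matrix of the sequences $(e^{-\ii\theta_kj})_j$ with the weights $(1-|j-m-1|/m)_+$. These weights are at most one and are supported in $2\le j\le n-1$.

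The diagonal entries equal $m$. By the formula for the Fej\'er kernel, the entry $(k,k')$ has modulus at most $\pi^2/(m|\theta_k-\theta_{k'}|^2)$. The off-diagonal entries in a row therefore sum in modulus to at most
\[
\frac{\pi^4}{3m(50h)^2}\le\frac m2 .
\]
So the Gram matrix is at least $(m/2)I$, and $\sigma_M((K\otimes I)u^\circ)\ge c\,c_NN$.

Take $c_N=C_1N^{-2}$ with a sufficiently large constant $C_1$. Then Lemma \ref{lem:trap} applies, and $\|Lu^\circ\|\le C/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heat}]
For large $N$ we have $M\le N^{2\alpha}$. Put $m=\lfloor(q-3)/2\rfloor\ge q/6$ and $n=\lfloor N/(2m)\rfloor$. Divide the nodes $1,\dots,mn$ into $m$ consecutive windows of $n$ nodes each.

\paragraph{The modes:}
Let $\Delta_0=\alpha\log N/(2M)$, and define
\[
k_i=\big\lceil N^{(1-\alpha)/2}e^{(i-1)\Delta_0}\big\rceil,\qquad\lambda_i=k_i^2,\qquad i=1,\dots,M .
\]
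Rounding changes $\log k_i$ by at most $N^{-(1-\alpha)/2}\le\Delta_0/2$. Hence $N^{1-\alpha}\le\lambda_i\le N$ and $\log(k_{i+1}/k_i)\ge\Delta_0/2$.

Let $H_1$ be spanned by $e_i=\pi^{-1/2}\cos k_ix$, $i=1,\dots,M$. By \eqref{eq:theta} and \eqref{eq:stab},
\[
|\vartheta(y)|\le C\|y\|\le C\lambda_i^{-1}|(K+\lambda_iB)y|\qquad(y\in V).
\]
So we can take $\rho=CN^{\alpha-1}$.

\paragraph{Discrete exponentials:}
Define $\mu_i\in(0,1/2)$ and $z_i\in(1/3,1)$ by
\[
\lambda_ih=\frac{6\mu_i}{3-\mu_i^2},\qquad z_i=\frac{1-\mu_i}{1+\mu_i}.
\]
By \eqref{eq:rows}, the interior rows of $K+\lambda_iB$ annihilate the sequence $(z_i^j)_j$. We have $\mu_i\ge N^{-\alpha}/3$, and $1\le d\log\lambda/d\log\mu\le2$ on this range.

Assign the indices $i$ to the windows cyclically. Within one window, the numbers $\log\mu_i$ are then separated by at least $\Delta=m\Delta_0/2$.

Let $y^i\in V$ vanish at all nodes outside the window of $i$. Inside it, with local index $j=1,\dots,n$, let
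\[
y^i_j=h^{1/2}\,\frac{2\sqrt{1-z_i^2}}{z_i-z_i^{-1}}\;z_i^{\,j-2}.
\]
Then $|y^i_j|\le Ch^{1/2}\mu_i^{-1/2}$, and
\[
(Ky^i)_j=\sqrt{1-z_i^2}\;z_i^{\,j-2}\qquad(2\le j\le n-1).
\]
Put $u^\circ=c_N\sum_iy^i\otimes e_i$. The tensor $Lu^\circ$ vanishes outside the $2m+2$ rows $ln$ and $ln+1$, $0\le l\le m$. Hence $\rank F\le2m+3\le q$. Each mode contributes at most four entries, of size at most $Cc_NN^{\alpha/2}$. Therefore
\begin{equation}\label{eq:small}
\|Lu^\circ\|_s\le Cc_N\sqrt M\,N^{\alpha/2+s}\le Cc_NN^{3\alpha/2+s}.
\end{equation}

\paragraph{The smallest singular value:}
If we keep only the rows with local index $2\le j\le n-1$, the matrix $(K\otimes I)u^\circ$ becomes block diagonal, with one block for each window.

Fix a window, and consider the unit vectors $g_i=\sqrt{1-z_i^2}\,(z_i^j)_{j\ge0}$ in $\ell^2$ that belong to it. They are the normalized reproducing kernels of the Hardy space at the points $z_i$; see \cite{garnett}. Multiplying $g_i$ by the Blaschke product with zeros $z_l$, $l\ne i$, gives a unit vector orthogonal to all the other $g_l$. So the distance from $g_i$ to their span is at least
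\[
\prod_{l\ne i}\Big|\frac{z_i-z_l}{1-z_iz_l}\Big|
=\prod_{l\ne i}\frac{|\mu_i-\mu_l|}{\mu_i+\mu_l}
\ge\prod_{r\ge1}\tanh^2\frac{r\Delta}2
\ge\exp\Big(-\frac{\pi^2}{2\Delta}\Big).
\]
The last step uses $\int_0^\infty\log\coth(x/2)\,dx=\pi^2/4$. Product estimates of this kind go back to Newman \cite{newman}. By the assumption on $M$,
\[
\frac{\pi^2}{2\Delta}=\frac{2\pi^2M}{m\alpha\log N}\le\frac{12\pi^2M}{q\alpha\log N}\le\alpha\log N .
\]
Thus, for all coefficients $\xi$,
\[
\Big\|\sum_i\xi_ig_i\Big\|\ge N^{-\alpha}\max_i|\xi_i|\ge N^{-2\alpha}|\xi| .
\]
Truncating $g_i$ to $n-2$ entries changes it by $z_i^{n-2}\le\exp(-cN^{1-2\alpha})$ in norm. It follows that
\[
\sigma_M\big((K\otimes I)u^\circ\big)\ge\tfrac12c_NN^{-2\alpha}.
\]

Take $c_N=8\rho N^{2\alpha}=CN^{3\alpha-1}$. Then Lemma \ref{lem:trap} applies. Since $s=1-8\alpha$, estimate \eqref{eq:small} gives $\|Lu^\circ\|_s\le CN^{-7\alpha/2}\le N^{-\alpha}$. Hence $\|F\|_s\le2$ and $\cL(v_*\otimes e_0)\le N^{-2\alpha}$.
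\end{proof}

\end{document}
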